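# Noisy optimization over discrete codomains: only changes of state cost a logarithm

Claude

*Autonomous unpublished manuscript*

## Abstract

We study integer-valued objective functions observed through independent, unbiased additive noise whose variance is at most a known $\sigma^2$. Akimoto, Astete-Morales and Teytaud showed that resampling turns a noise-free runtime $r$ into a runtime of order $r\ln r$ for Gaussian noise and $r^2$ for noise of finite variance. Robust mean estimators give $r\ln r$ in both cases.

We prove that the logarithm is needed only for the evaluations that change the state of the algorithm. If there are at most $m$ of them, a modified algorithm with access to the original update rule needs $O\big((1+\sigma^2)(r+m\ln(m/\delta))\big)$ evaluations, where $\delta$ is the added failure probability. The bound also holds in the anytime setting.

We also determine the leading constant for fixed $\sigma$ when $m\to\infty$, $\ln(1/\delta)=o(m)$ and $r=o(m\ln(m/\delta))$, which includes the case $m=r$. The constant is $2\sigma^2$ for Gaussian noise. For finite-variance noise whose law may vary from point to point, it is an explicit number no larger than $2\sigma^2+1/3$. Matching worst-case lower bounds hold for the first hitting time of every algorithm.

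## 1 Introduction

### 1.1 State of the art

Search heuristics such as Evolutionary Algorithms (EAs) are usually analyzed without noise. A general reduction from the noisy problem to the noise-free one makes all these analyses reusable.

Akimoto, Astete-Morales and Teytaud [1] gave such a reduction for integer-valued functions: evaluate every search point many times and round the average. Suppose that the original algorithm hits the optimum within $r$ evaluations with probability $1-\delta$. Their Theorems 2.2 and 2.3 give success probability $(1-\delta)^2$ within

$$O\big(r\max\{1,\sigma^2\ln(r/\delta)\}\big)\qquad\text{and}\qquad O\big(r\max\{1,\sigma^2r/\delta\}\big)$$

evaluations, for Gaussian and finite-variance noise respectively. Their Gaussian leading constant is $32\sigma^2$. They prove tightness in the Gaussian case up to the logarithm, and ask whether the quadratic bound is optimal for some criterion.

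The quadratic bound can be removed with known tools. Replacing the average by a median of means [2] or by Catoni's estimator [3] gives

$$O\big((1+\sigma^2)\,r\ln(r/\delta)\big)\tag{1}$$

for all noise of finite variance. Fackeldey and Schütte [4] use such estimators for elitist search, and Doerr and Sutton [5] obtain a logarithmic overhead with sample medians. We take (1), the best general bound known to us, as the bound to beat. Other work treats particular algorithms and benchmarks, for instance with adaptive sampling [6], non-elitist populations [7] or voting [8].

The closest lower bounds concern noisy decision trees. Feige, Raghavan, Peleg and Upfal [9] showed that the logarithm is necessary for parity and unnecessary for OR. Gu, Li and Xu [10] found sharp constants for threshold and counting. By their counting bound, even if only $m\le r/2$ of $r$ given bits are ones, recovering the bits costs order $r\ln m$.

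We obtain $r+m\ln m$ because we only need to reproduce the *distribution* of a run. A proposal may be thrown away by mistake, provided that all proposals that matter are thrown away with the same probability. We use a cheap sequential test and make this probability exactly $1/2$ with a Bernoulli factory.

Several ingredients are borrowed.

- Bernoulli factories are due to Keane and O'Brien [11]. We use the doubling theorem and the power series method of Nacu and Peres [12].
- Cheap screening followed by a correction [13], and acceptance through a factory [14], are both used in Markov chain Monte Carlo. Random walk tests are standard for noisy queries [9, 10].
- Our rule for reading an integer mean follows Robbins [15].
- The heavy tail constant is the reciprocal of a minimal relative entropy computed by Nishiyama and Sason [16, Theorem 2], and our lower bound uses their extremal pair. Sequential tests under moment constraints are treated in general in [17].

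### 1.2 Framework

Let $G$ be a class of functions $g:D\to\mathbb Z$, each attaining its maximum. An evaluation of $x$ returns $g(x)+\omega$, where $\omega$ is drawn afresh from a law $\nu_x$. The number $\sigma>0$ is known, and we write $v=1+4\sigma^2$. There are two cases.

- **Gaussian:** $\nu_x=\mathcal N(0,\sigma^2)$.
- **Heavy tail:** $\nu_x$ is unknown, may depend on $x$ and $g$, and has mean $0$ and variance at most $\sigma^2$.

Runtime means the number of evaluations. The letter $C$ denotes absolute constants.

#### 1.2.1 Optimization algorithms

An algorithm Opt has an initial state $s_0$ and two measurable rules $X$ and $U$. Given i.i.d. seeds $\xi_1,\xi_2,\dots$, its $j$-th iteration is

$$x_j=X(s_{j-1},\xi_j),\qquad s_j=U(s_{j-1},\xi_j,g(x_j)).\tag{2}$$

A proposal $(s,\xi)$ is *active* if $U(s,\xi,g(X(s,\xi)))\ne s$, and *idle* otherwise. We write $m_j$ for the number of active iterations among the first $j$.

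Every black-box algorithm has this form, with its whole history as its state; then $m_j=j$. This covers the model of [1]. For many heuristics a smaller state suffices. The state of the (1+1) EA is its parent together with the parent's fitness, so every rejected offspring is idle.

#### 1.2.2 Filtered resampling

The modified algorithm, F-Opt, uses an accuracy $\eta\in(0,1/2]$, a nonincreasing sequence of risks $\alpha_n\in(0,1/2]$, and a nondecreasing *score* $\psi:\mathbb R\to\mathbb R$. These are chosen later. It starts in $s_0$ and works in rounds. In round $n$, let $s$ be the current state and put

$$\alpha=\alpha_n,\qquad L=\ln(2/\alpha),\qquad K=1+\lceil\eta L\rceil,\qquad H_K(b)=\sum_{i=0}^{K-1}\Big(\frac b{1-b}\Big)^i .$$

**Step 1: propose.** Draw a seed $\xi$ and evaluate $x=X(s,\xi)$ once.

**Step 2: filter.** To cast a *vote*, average $k=\lceil 8v\rceil$ fresh evaluations of $x$ and round to the nearest integer $\hat y$. The vote is "idle" if $U(s,\xi,\hat y)=s$. Let $b$ be the unknown probability of an idle vote. Two procedures run on separate votes.

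- The *walk* starts at $1$. It moves down after an idle vote and up otherwise. It fails at $0$ and succeeds at $K$.
- The *coin* is the procedure of Lemma 2.4, which succeeds with probability $H_K(b)/2$ when $b\le 1/8$. It is cut off, and fails, if it has not finished after $M=\lceil C_0L\rceil$ votes. Here $C_0$ is an absolute constant.

The two procedures take one vote each in turn. Once one has succeeded, the other continues alone. As soon as either fails, the proposal is *dropped* and the round ends in state $s$. If both succeed, the proposal is *kept*.

**Step 3: read.** For a kept proposal, take fresh evaluations $Y_1,Y_2,\dots$ of $x$ until the first time $\tau$ at which some integer $y$ satisfies

$$\sum_{i\le\tau}\psi(Y_i-y+\tfrac12)\ge L\quad\text{and}\quad\sum_{i\le\tau}\psi(y-Y_i+\tfrac12)\ge L.\tag{3}$$

Choose such a $y$ by any fixed rule and move to the state $U(s,\xi,y)$.

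### 1.3 Outline of the paper

Section 2 bounds the runtime of F-Opt when $r$ is known, first for Gaussian noise and then for heavy tails. Section 3 removes the knowledge of $r$ and treats general criteria. Section 4 contains the lower bounds and some applications, and Section 5 concludes.

## 2 Analysis when the runtime is known in advance

**Definition 2.1 (Runtime and activity).** Let $1\le m\le r$ be integers. Opt *solves $G$ with runtime $r$, activity $m$ and failure probability $\delta_0$* if, for every $g\in G$, with probability at least $1-\delta_0$ there is a $j\le r$ such that $x_j$ maximizes $g$ and $m_j\le m$.

With $m=r$ this is the definition of runtime in [1]. F-Opt never needs to know $m$.

### 2.1 Gaussian noise

**Theorem 2.2.** Suppose that Opt solves $G$ with runtime $r$, activity $m$ and failure probability $\delta_0$. Let $\delta\in(0,1/2]$ and $\varepsilon\in(0,1]$. In the Gaussian case, F-Opt, with parameters depending only on $r,\sigma,\delta,\varepsilon$, evaluates an optimum of each $g\in G$ with probability at least $1-\delta_0-\delta$ within

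$$(c+\varepsilon v)\,m\ln\frac m\delta+\frac{Cv}{\varepsilon}\Big(r+\ln\frac1\delta\Big)\tag{4}$$

evaluations, where $c=c_{\rm gauss}=2\sigma^2$.

With $\varepsilon=1$, the bound is $O\big(v(r+m\ln(m/\delta))\big)$. If $\sigma$ is fixed, $m\to\infty$ and $r=o(m\ln(m/\delta))$, letting $\varepsilon\to0$ slowly gives $(c+o(1))\,m\ln(m/\delta)$. The success probability $(1-\delta)^2$ of [1] corresponds to $\delta_0=\delta$ and an added risk of $\delta(1-\delta)$.

We begin by isolating what is needed from the noise. Take $\psi(x)=x/\sigma^2$ and put $\lambda=\eta/(18v)$. Then

$$c\le \frac v2,\qquad \mathbb E\,e^{\psi(\pm\omega-1/2)}\le1,\qquad \mathbb E\,e^{-\lambda c\,\psi(\pm\omega+1/2)}\le e^{-(1-\eta)\lambda}.\tag{5}$$

Indeed, the two expectations equal $1$ and $e^{-\lambda(1-\lambda c)}$, and $\lambda c\le\eta$. The rest of this subsection uses only (5), the monotonicity of $\psi$, and the fact that the noise has mean $0$ and variance at most $\sigma^2$.

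We use Ville's inequality: a nonnegative supermartingale starting at $1$ ever reaches $x$ with probability at most $1/x$.

Call a variable $Z\ge0$ *light* if $\mathbb P(Z>t)\le Ce^{-t/C}$ for all $t\ge0$, with $C$ absolute. Equivalently, $\mathbb Ee^{Z/a}\le2$ for an absolute $a$. A sum of a bounded number of light variables is light. If $Z_1,Z_2,\dots$ are i.i.d. and light, and $J$ is a light integer, then $Z_1+\dots+Z_J$ is light even when $J$ depends on the $Z_i$. This follows from

$$\mathbb P(Z_1+\dots+Z_J>2an)\le\mathbb P(J>n)+2^ne^{-2n}.$$

**Lemma 2.3 (Reading).** Step 3 returns $g(x)$ with probability at least $1-\alpha$. The variable $\frac\eta v\big(\tau-(c+\eta v)L\big)^+$ is light.

*Proof.* Write $Y_i=g(x)+\omega_i$. If some $y\ge g(x)+1$ satisfies (3), monotonicity gives $\sum_{i\le\tau}\psi(\omega_i-\frac12)\ge L$. By (5) and Ville's inequality, this has probability at most $e^{-L}=\alpha/2$. The case $y\le g(x)-1$ is symmetric.

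If $\tau>t$, then $y=g(x)$ violates (3) at time $t$. By Markov's inequality and (5),

$$\mathbb P(\tau>t)\le2\exp\big(\lambda cL-(1-\eta)\lambda t\big).$$

Since $c\le v/2$ and $\eta\le1/2$, we have $(1-\eta)(c+\eta v)\ge c$. For $z\ge0$, take $t=\lfloor(c+\eta v)L+z\rfloor$. This gives

$$\mathbb P\big(\tau>(c+\eta v)L+z\big)\le3e^{-\eta z/(36v)}.\qquad\square$$

The next lemma uses the following result.

> **Nacu and Peres** [12, Theorem 1, as restated in their Section 3, with $\varepsilon=1/16$]. There is a procedure which, for every unknown $p\in[0,1/4]$, turns i.i.d. Bernoulli($p$) inputs into one Bernoulli($2p$) output. The probability that it uses more than $n$ inputs is at most $C\rho^n$, where $C$ and $\rho<1$ do not depend on $p$.

**Lemma 2.4 (The coin).** For every $K$ there is a randomized procedure which, for every unknown $b\in[0,1/8]$, uses i.i.d. Bernoulli($b$) inputs and succeeds with probability exactly $H_K(b)/2$. Its number of inputs is light, uniformly in $K$ and $b$.

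*Proof.* Applying the doubling procedure to its own outputs gives a Bernoulli($4b$) variable from a light number of inputs.

Expand $H_K(b)=\sum_{j\ge0}a_jb^j$. The coefficients are nonnegative and at most those of

$$\sum_{i\ge0}\Big(\frac b{1-b}\Big)^i=\frac{1-b}{1-2b}.$$

Hence $a_j\le2^j$. Draw $J\ge0$ with $\mathbb P(J=j)=2^{-j-1}$. Then generate $J$ independent Bernoulli($4b$) variables and one Bernoulli($a_J2^{-J}$) variable, and succeed if all of them equal $1$. The success probability is

$$\sum_j2^{-j-1}a_j2^{-j}(4b)^j=H_K(b)/2.$$

The number of inputs is a sum of $J$ i.i.d. light variables, and its law does not depend on $K$. $\square$

Since $L\ge1$, we can fix $C_0$ so that, for $b\le1/8$, the coin is cut off with probability at most $\alpha$.

**Lemma 2.5 (One round).** Condition on the earlier rounds and on the seed $\xi$. On an enlarged probability space there are a fair bit $B$ and a light variable $Z$ with the following properties.

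1. With probability at least $1-2\alpha$, the new state is $U(s,\xi,g(x))$ if $B=1$, and $s$ if $B=0$.
2. The number $\Gamma$ of evaluations in the round satisfies
$$\Gamma\le\mathbf 1\{\text{the proposal is active and }B=1\}\,(c+19\eta v)L+\frac v\eta Z .$$

*Proof.* Draw in advance three independent streams of evaluations, one each for the walk, the coin and the reading. This defines the full length $t_W$ and the outcome of the walk, and the length $\tau$ and the output of the reading, even when the round ends earlier.

By Chebyshev's inequality, a vote has $\hat y\ne g(x)$ with probability at most $4\sigma^2/k\le1/8$. So $b\le1/8$ for an active proposal and $b\ge7/8$ for an idle one. For an active proposal, let $t_C$ be the length of the coin without the cutoff. It is light.

*The bit.* For an active proposal, let $B=1$ if both the walk and the coin without cutoff succeed. By the gambler's ruin formula, the walk succeeds with probability $1/H_K(b)$. Therefore

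$$\mathbb P(B=1)=\frac1{H_K(b)}\cdot\frac{H_K(b)}2=\frac12.$$

Property 1 holds unless the coin is cut off or the reading is wrong.

For an idle proposal, let $B$ be an independent fair bit. The two states named in property 1 are then both $s$, and the round ends in $s$ unless the reading is wrong.

*The cost of an active proposal.* Let $S_t$ be the sum of the first $t$ steps of the unstopped walk. Since $b\le1/8$, we have $\mathbb E2^{-S_t}\le(11/16)^t$. Thus

$$\mathbb P(\text{the walk fails at time }t)\le(11/16)^t,$$
$$\mathbb P(t_W>2K+t)\le2^K(11/16)^{2K+t}\le(11/16)^t.$$

So $t_W\mathbf 1\{\text{the walk fails}\}$ and $(t_W-2K)^+$ are light.

A dropped proposal uses at most $2t_W+1$ votes if the walk fails. Otherwise the coin has failed, and the proposal uses at most $2t_C+1$ votes. Since $k\le9v$, its cost is at most $v$ times a light variable.

A kept proposal has $B=1$ and costs at most $1+k(t_W+t_C)+\tau$. We have $2Kk\le18\eta vL+36v$, so property 2 follows from Lemma 2.3.

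*The cost of an idle proposal.* Now $\mathbb E2^{S_t}\le(11/16)^t$. Hence $\mathbb P(t_W>t)\le\mathbb P(S_t\ge0)\le(11/16)^t$, and $t_W$ is light.

If the walk fails, at most $2t_W+1$ votes are used. If it succeeds, then $t_W\ge K-1\ge\eta L$, so $L\le t_W/\eta$. In that case

$$\Gamma\le1+k(t_W+M)+\tau\le \frac{Cv}\eta\,t_W+\big(\tau-(c+\eta v)L\big)^+ .$$

Lemma 2.3 again gives property 2. $\square$

Put $L_n=\ln(2/\alpha_n)$ and $R_j=\lceil3j+4\ln(3/\delta)\rceil$, with $R_\infty=\infty$.

**Lemma 2.6 (Coupling).** Let $J\in\mathbb N\cup\{\infty\}$. A noisy run of F-Opt can be coupled with a noise-free run of Opt, and with random rounds $n_1<n_2<\cdots$, so that the following hold with probability at least $1-\frac{2\delta}3-2\sum_{n\le R_J}\alpha_n$, for all finite $j\le J$ simultaneously.

1. Round $n_j$ evaluates $x_j$ and ends in state $s_j$. The state does not change in rounds strictly between $n_{j-1}$ and $n_j$, where $n_0=0$.
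2. The first $n_j$ rounds use at most $(c+19\eta v)\,m_jL_{R_j}+CvR_j/\eta$ evaluations.

*Proof.* Let $B_n$ and $Z_n$ be the variables of Lemma 2.5 in round $n$. Given the past, the seed of that round has its prescribed law. Given also the seed, $B_n$ is fair. Hence the seeds and the bits form two independent i.i.d. sequences.

Let $n_j$ be the $j$-th round with $B_n=1$. The seeds of rounds $n_1,n_2,\dots$ are i.i.d. with the prescribed law. We use them to run Opt without noise.

The gaps $n_j-n_{j-1}$ are i.i.d. geometric with parameter $1/2$, so $(4/3)^{n_j}2^{-j}$ is a martingale. By Ville's inequality, with probability at least $1-\delta/3$,

$$n_j\le\frac{j\ln2+\ln(3/\delta)}{\ln(4/3)}\le R_j\qquad\text{for all }j.$$

For a suitable absolute $a$, the process $2^{-n}\exp(\sum_{i\le n}Z_i/a)$ is a supermartingale. So, with probability at least $1-\delta/3$,

$$\sum_{i\le n}Z_i\le a\big(n+\ln(3/\delta)\big)\qquad\text{for all }n.$$

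Finally, property 1 of Lemma 2.5 holds in all rounds up to $R_J$, except with probability at most $2\sum_{n\le R_J}\alpha_n$.

On these three events, assertion 1 follows by induction on the rounds. It implies that exactly $m_j$ of the first $n_j$ rounds have an active proposal and $B_n=1$. Summing the costs in Lemma 2.5, and using that $L_n$ is nondecreasing, gives assertion 2. $\square$

*Proof of Theorem 2.2.* Take $\eta=\varepsilon/21$ and the constant risk $\alpha_n=\delta/(6R_r)$. The event of Lemma 2.6, with $J=r$, has probability at least $1-\delta$. Since $\ln x\le x/e$,

$$mL=m\ln\frac m\delta+m\ln\frac{12R_r}m\le m\ln\frac m\delta+5R_r.$$

If the coupled run of Opt also succeeds in the sense of Definition 2.1, then F-Opt evaluates an optimum within the budget (4). $\square$

### 2.2 Heavy tail noise

**Theorem 2.7.** In the heavy tail case, Theorem 2.2 holds with

$$c=c_{\rm heavy}=\frac{\sqrt v}{\ln\dfrac{\sqrt v+1}{\sqrt v-1}}\ \le\ 2\sigma^2+\frac13 .$$

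*Proof.* It suffices to find a nondecreasing score satisfying (5). The class of noises is closed under $\omega\mapsto-\omega$, so we treat one sign only. Put

$$u=v^{-1/2},\qquad h=\ln\frac{1+u}{1-u}.$$

Then $u=\tanh(h/2)$ and $c=1/(uh)$. Since $2j+1\le3^j$,

$$h=2u\sum_{j\ge0}\frac{u^{2j}}{2j+1}\ge\frac{2u}{1-u^2/3}.$$

Hence $c\le v/2-1/6=2\sigma^2+1/3$.

*Two quadratics.* Define

$$q(t)=q_0+t\sinh h+q_2t^2,\qquad p(t)=ht+\kappa(1-t^2),$$

where

$$q_0=\tfrac12\Big(\cosh h+\frac h{\sinh h}\Big),\qquad q_2=\tfrac12\Big(\cosh h-\frac h{\sinh h}\Big),\qquad\kappa=\tfrac12(h\coth h-1).$$

We use the elementary bounds

$$\tfrac{h^2}2\le\cosh h-1\le\tfrac{h^2}2e^h,\qquad 0<1-\tfrac h{\sinh h}\le\tfrac{h^2}6,\qquad 0<h\coth h-1\le\min\{h,\tfrac{h^2}3\}.$$

They give

$$h^2/4\le q_2\le e^hh^2/2,\qquad0<\kappa\le\min\{h/2,\;h^2/6\}.\tag{6}$$

The polynomial $q$ is positive, because $4q_0q_2-\sinh^2h=1-h^2/\sinh^2h>0$. Direct substitution gives

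$$q(\pm1)=e^{\pm h},\qquad q'(\pm1)=e^{\pm h}(h\mp2\kappa).$$

Thus $F=\ln q-p$ and its derivative both vanish at $\pm1$. The function $qF'$ is a cubic with leading coefficient $2\kappa q_2>0$. By Rolle's theorem its third root lies in $(-1,1)$. The signs of $F'$ are therefore $-,+,-,+$, and so $\ln q\ge p$ on $\mathbb R$.

*The score.* Let $t_0$ minimize $q$. Since $q'(-1)>0$, we have $t_0<-1$. Set

$$f(t)=\ln q(\max\{t,t_0\}),\qquad\psi(x)=f(2ux).$$

The function $f$ is nondecreasing and $e^f\le q$. Also $f\ge p$, because $p$ increases on $(-\infty,0]$. We claim that

$$|f(t)|\le3h\max\{1,|t|\},\qquad f(t)\ge-h-12.\tag{7}$$

There are four ranges to check.

- For $|t|\le1$, monotonicity gives $|f(t)|\le h$.
- For $t=1+w\ge1$, (6) gives $q(t)\le e^h(1+hw+h^2w^2/2)\le e^{ht}$. So $h\le f(t)\le ht$.
- For $t=-1-w\in[t_0,-1]$, (6) gives $w\le q'(-1)/(2q_2)\le4/h$. So
$$-h\ge f(t)\ge p(t)=-h-(h+2\kappa+\kappa w)w\ge-h-3hw.$$
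- For $t\le t_0$, the function $f$ is constant.

This proves (7).

*Verification of (5).* The variables $t_\pm=2u(\omega\pm\frac12)$ have mean $\pm u$ and second moment at most $1$. Therefore

$$\mathbb Ee^{f(t_-)}\le q_0+q_2-u\sinh h=\cosh h-\tanh(h/2)\sinh h=1.$$

Put $Y=f(t_+)$. Then $\mathbb EY\ge\mathbb Ep(t_+)\ge hu=1/c$, and $\mathbb EY^2\le18h^2$ by (7).

Let $\theta=\lambda c=\eta u/(18h)$. Since $u\le\min\{1,h/2\}$, (7) gives $\theta Y\ge-1$. The inequality $e^x\le1+x+x^2$, valid for $x\le1$, now yields

$$\mathbb Ee^{-\theta Y}\le1-\lambda+18h^2\theta^2=1-(1-\eta)\lambda\le e^{-(1-\eta)\lambda}.\qquad\square$$

## 3 Extension: anytime analysis and general criteria

### 3.1 General criteria

Hitting the optimum is only one measure of success. One may instead ask that the algorithm output an optimum, or that its recommendation stay optimal from some iteration onwards.

We define a *criterion* to be any measurable property $Q$ of $g$ and of the infinite sequence $(x_j,s_j)_{j\ge1}$. When the state is the history, this includes the criteria of [1, Section 3].

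### 3.2 Gaussian and heavy tail cases

**Theorem 3.1.** Let $\delta\in(0,1/2]$ and $\varepsilon\in(0,1]$. In either noise case, take the corresponding $c$ and $\psi$ from Section 2, and set

$$\eta=\varepsilon/21,\qquad\alpha_n=\frac{\eta\delta}{12\,n^{1+\eta}}.$$

For every $g$, F-Opt can be coupled with a noise-free run of Opt so that the following hold with probability at least $1-\delta$.

1. There are rounds $n_1<n_2<\cdots$ such that round $n_j$ evaluates $x_j$ and ends in state $s_j$. No other round changes the state.
2. For every $j$, the first $n_j$ rounds use at most
$$(c+\varepsilon v)\,m_j\ln\frac{m_j}\delta+\frac{Cv}\varepsilon\Big(j+\ln\frac1\delta\Big)$$
evaluations, where $0\ln0=0$.

In particular, if Opt satisfies a criterion with probability at least $1-\delta_0$, then F-Opt satisfies it along the rounds $n_j$ with probability at least $1-\delta_0-\delta$.

*Proof.* We have $2\sum_n\alpha_n\le\frac{\eta\delta}6(1+\frac1\eta)\le\frac\delta3$. Apply Lemma 2.6 with $J=\infty$. Since $L_n\le(1+\eta)\ln(n/\delta)+24/\eta$ and $m_j\le j$,

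$$m_jL_{R_j}\le(1+\eta)\,m_j\ln\frac{m_j}\delta+R_j+\frac{24j}\eta .$$

Finally, $(1+\eta)(c+19\eta v)\le c+21\eta v=c+\varepsilon v$. $\square$

Thus not knowing the runtime affects only the constant $C$.

## 4 Discussion

The lower bounds below concern the first hitting time. They apply to all randomized algorithms, whether or not they resample. Such an algorithm may guess the optimum many times without penalty, and the proofs must allow for this.

In both proofs we run the algorithm against a *blind oracle*, which answers at the optimum as it would at a point of value $0$. The true and blind oracles agree until the optimum is evaluated. They therefore give the same hitting probability. A *transcript* consists of the algorithm's random choices and all its observations.

### 4.1 Tightness of the logarithmic term and its constant

**Theorem 4.1.** Fix $\sigma>0$, $\varepsilon\in(0,1)$, and one of the two noise cases, with its constant $c$. Let $\delta=\delta(m)\in(0,1/2]$ satisfy $\ln(1/\delta)=o(m)$. For all large $m$ there is a class $G$ of $\{0,1,2\}$-valued functions, with noise laws allowed in that case, such that:

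1. without noise, a deterministic algorithm always hits the optimum within $m$ evaluations;
2. with noise, every algorithm making $T=\lfloor(1-\varepsilon)c\,m\ln(m/\delta)\rfloor$ evaluations misses the optimum of some $g\in G$ with probability greater than $\delta$.

*Proof.* Put $L=\ln(m/\delta)$, $w=\lceil\varepsilon m/8\rceil$ and $n=m-w-1$.

*The class.* A function is given by a string $z\in\{0,1\}^n$ and by a key $p_a\in\{0,1\}^w$ for every $a\in\{0,1\}^n$. The domain has three kinds of points.

- Bit points $i\le n$ have value $z_i$.
- Key points $(a,j)$, $j\le w$, have the $j$-th bit of $p_a$ as their value.
- Final points $[a,p]$, $p\in\{0,1\}^w$, have value $2$ if $(a,p)=(z,p_z)$ and value $0$ otherwise.

Reading $z$, then $p_z$, and then evaluating $[z,p_z]$ takes $m$ evaluations. This proves assertion 1.

*The noise.* Let $P_y$ be the law of an observation of the value $y\in\{0,1\}$. In the Gaussian case, $P_y=\mathcal N(y,\sigma^2)$.

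In the heavy tail case, both laws are supported on $\{(1\pm\sqrt v)/2\}$. With $u=v^{-1/2}$, the upper point has mass $(1+u)/2$ under $P_1$ and $(1-u)/2$ under $P_0$. Then $P_y$ has mean $y$ and variance $\sigma^2$. The value $2$ has the same noise law as the value $0$.

In both cases, $\ln(dP_y/dP_{1-y})$ has mean $1/c$ under $P_y$, and a finite variance $V$ depending only on $\sigma$.

Choose $z$ and all the keys uniformly at random, and use the blind oracle. The likelihood of a transcript factorizes over the hidden bits. So these bits remain independent given the transcript, and a bit that was never evaluated remains fair.

*Reduction to a short list.* Let $\Lambda$ be the set of strings $a$ for which at least $w/2$ distinct key points $(a,j)$ were evaluated. Then

$$|\Lambda|\le\ell:=\lceil2T/w\rceil=O(L)=o(m).$$

Condition on the transcript and on $z$. If $z\notin\Lambda$, more than $w/2$ bits of $p_z$ are still fair. Each evaluated final point is then optimal with probability at most $2^{-w/2}$. Hence

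$$\mathbb P(\text{miss})\ge\mathbb P(z\notin\Lambda)-T2^{-w/2}=\mathbb P(z\notin\Lambda)-o(\delta).\tag{8}$$

The last step uses $T=O(m^2)$ and $\ln(1/\delta)=o(m)$.

*The mass of a short list.* Let $Z_i$ be the posterior log-odds of $z_i=1$, and put $W=\sum_i|Z_i|$. The less likely value of $z_i$ has posterior probability

$$e_i=(1+e^{|Z_i|})^{-1}\ge\tfrac12e^{-|Z_i|}.$$

Identify each string with the set of positions where it differs from a fixed most likely string. Order these sets by decreasing posterior probability, breaking ties by increasing size. Every proper subset of a set precedes it. So the first $\ell$ sets form a family closed under taking subsets, and their union lies in a set $I$ of $\ell$ positions.

The mass of $\Lambda$ is at most the mass of these $\ell$ sets. By Jensen's inequality,

$$\mathbb P(z\in\Lambda\mid\text{transcript})\le\prod_{i\notin I}(1-e_i)\le\exp\Big(-\frac{n-\ell}2\,e^{-W/(n-\ell)}\Big).\tag{9}$$

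*The total evidence.* Let $T_i$ be the number of evaluations of bit point $i$. Then $(2z_i-1)Z_i=T_i/c+M_i$. Given $g$, the variable $M_i$ is a sum of martingale differences, and so $\mathbb EM_i^2=V\,\mathbb ET_i$. By the Cauchy–Schwarz inequality,

$$\mathbb E\sum_i|M_i|\le\sqrt{nVT}=O(m\sqrt L)=o(mL).$$

Thus $W\le(1-\varepsilon/2)mL$ with probability $1-o(1)$.

For large $m$ we have $n-\ell\ge(1-\varepsilon/4)m$. On the preceding event, therefore, $W/(n-\ell)\le(1-\varepsilon/4)L$, and

$$\frac{n-\ell}2\,e^{-W/(n-\ell)}\ge\frac m4\Big(\frac\delta m\Big)^{1-\varepsilon/4}\ge\frac{\delta\,m^{\varepsilon/4}}4\ge4\delta .$$

For $\delta\le1/2$ we have $1-e^{-4\delta}\ge1.7\,\delta$. Now (8) and (9) give $\mathbb P(\text{miss})\ge(1.7-o(1))\delta>\delta$. This is an average over $G$, so the same inequality holds for some $g\in G$. $\square$

The noise-free algorithm above satisfies Definition 2.1 for every $r\ge m$. In the range of Theorem 4.1, both $c_{\rm gauss}$ and $c_{\rm heavy}$ are therefore the exact worst-case leading constants whenever $r=o(m\ln(m/\delta))$.

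The heavy tail example has constant variance, but its noise law depends on the point. If one requires a single unknown noise law for the whole domain, our results place the optimal constant between $2\sigma^2$ and $2\sigma^2+1/3$. They do not determine it exactly.

### 4.2 Tightness of the linear term

**Theorem 4.2.** Let $m,d\ge8$ be integers with $\sigma^2m\le2^{m/8}$. There is a class $G$ that can be solved without noise with runtime $2dm+1$, activity $m$ and failure probability $e^{-m/4}$, and that has the following property. Under Gaussian noise, every algorithm making $T\le\sigma^2dm/128$ evaluations hits the optimum of some $g\in G$ with probability less than $1/2$.

*Proof.* A function is given by $z\in\{1,\dots,d\}^m$. The cell $(i,j)$ of an $m\times d$ table has value $\mathbf 1\{z_i=j\}$. For each $a\in\{1,\dots,d\}^m$ there is also a final point $[a]$, of value $2\cdot\mathbf 1\{a=z\}$.

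The noise-free algorithm stores the coordinates of $z$ found so far. It samples uniform cells of the next row until it sees a $1$. After the last row it evaluates $[z]$. It has $m$ active iterations. By Chernoff's bound, its failure probability is $\mathbb P(\mathrm{Bin}(2dm,1/d)<m)\le e^{-m/4}$.

For the lower bound, take $z$ uniform and use the blind oracle. The posterior law of $z$ is a product $\pi=\bigotimes_i\pi_i$. Let $A_i$ consist of the $\lfloor d/8\rfloor$ most likely columns under $\pi_i$, with ties broken by index. Let $T_i$ be the number of evaluations in row $i$, and put

$$t=\sigma^2d/16,\qquad E_i=\{T_i\le t,\ z_i\in A_i\}.$$

We first show that $\mathbb P(E_i)\le1/4$. Fix the other coordinates of $z$, and stop the run just before it would exceed $t$ evaluations in row $i$. Let $Q_j$ be the law of the stopped transcript when $z_i=j$. Let $Q_0$ be its law when row $i$ is identically zero.

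By the chain rule, $\mathrm{KL}(Q_0\|Q_j)$ is $1/(2\sigma^2)$ times the expected number of evaluations of $(i,j)$ under $Q_0$. Its average over $j$ is at most $t/(2\sigma^2d)=1/32$. By Pinsker's and Jensen's inequalities, the average total variation distance between $Q_0$ and $Q_j$ is at most $1/8$.

The set $A_i$ is a fixed function of the transcript. So the average over $j$ of $Q_0(\text{the run is not stopped and }j\in A_i)$ is also at most $1/8$. Adding the two bounds gives $\mathbb P(E_i)\le1/4$.

By Markov's inequality, with probability at least $2/3$ fewer than $3m/4$ of the events $E_i$ occur. At most $T/t\le m/8$ rows have $T_i>t$. On that event, at least $m/8$ rows therefore have $z_i\notin A_i$.

Put $\beta=\lfloor d/8\rfloor+1\ge2$. Each such row has $\pi_i(z_i)\le1/\beta$, so $\pi(z)\le\beta^{-m/8}$. The evaluated final points with posterior mass this small have total mass at most

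$$T\beta^{-m/8}\le\frac{\sigma^2m}{16}\,\beta^{1-m/8}\le\frac{\sigma^2m}{16}\,2^{1-m/8}\le\frac18 .$$

The hitting probability is thus at most $1/3+1/8<1/2$. $\square$

To combine the bounds, fix $\sigma\ge1$. Let $\delta_0=\delta\le1/4$ with $\ln(1/\delta)=o(m)$, and let $m$ be large. Apply Theorem 4.1 with $2\delta$ in place of $\delta$. If $r\ge17m$, apply also Theorem 4.2 with $d=\lfloor(r-1)/(2m)\rfloor$.

It follows that, for every $r\ge m$ and in both noise cases, the worst-case number of evaluations needed for success probability $1-2\delta$ is

$$\Theta\Big(\sigma^2\big(r+m\ln\tfrac m\delta\big)\Big),$$

with absolute implied constants.

### 4.3 Consequences

For fixed $\sigma$ and $\delta$, noise costs only a constant factor whenever $m\ln m=O(r)$. Fitness-level analyses often supply such a bound on $m$.

**Corollary 4.3.** Suppose that Opt stores only a parent and its fitness, and accepts only strict improvements. Let $g$ take $\ell\ge2$ values. Suppose that from any parent at the $i$-th nonoptimal value, an improvement has probability at least $p_i>0$. For any fixed failure probability, and in both noise cases, F-Opt hits the optimum within

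$$O\Big((1+\sigma^2)\Big(\sum_i\frac1{p_i}+\ell\ln\ell\Big)\Big)$$

evaluations.

*Proof.* There are at most $\ell$ active iterations, including the initialization. The expected noise-free hitting time is at most $1+\sum_i1/p_i$. Apply Markov's inequality and Theorem 2.2 or 2.7. $\square$

Table 1 revisits three problems from [1], using the standard level estimates [18, 19].

- **OneMax.** Ties may be accepted here. With $i$ zeros, a change of state requires flipping a zero, which has probability at most $i/N$. An improvement has probability at least $i/(eN)$. The expected activity is therefore at most $1+eN$, and Markov's inequality applies to both runtime and activity.
- **LeadingOnes.** There are $N+1$ values, and $p_i\ge1/(eN)$.
- **Sorting.** The fitness is minus the number of inversions, and each transposition is proposed with probability $\Omega(N^{-2})$. There are $O(N^2)$ values. Exchanging an inverted pair is an improvement, so $p_i=\Omega(i/N^2)$ with $i$ inversions.

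**Table 1.** Orders of the runtime bounds in dimension $N$, for fixed $\sigma$ and fixed failure probability.

| Problem and algorithm | Noise-free | Gaussian in [1]; both cases by (1) | Finite variance in [1] | F-Opt, both cases |
|---|---|---|---|---|
| OneMax, (1+1) EA | $N\ln N$ | $N\ln^2N$ | $N^2\ln^2N$ | $N\ln N$ |
| LeadingOnes, strict (1+1) EA | $N^2$ | $N^2\ln N$ | $N^4$ | $N^2$ |
| Sorting, strict (1+1) EA | $N^2\ln N$ | $N^2\ln^2N$ | $N^4\ln^2N$ | $N^2\ln N$ |

The table compares general reductions. Algorithms designed for a single benchmark may do as well or better.

## 5 Conclusion

The worst-case cost of additive noise over a discrete codomain depends on two quantities. Each evaluation of the original algorithm costs $O(1+\sigma^2)$ noisy evaluations, and each change of state costs a further logarithmic number. A known bound on the variance is enough for this, and no advance knowledge of the runtime is needed.

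In the ranges of Section 4, both terms are necessary and the constant of the logarithmic term is exact. Passing from Gaussian noise to arbitrary noise of the same variance raises that constant by at most $1/3$.

**Further work.** It remains to find the exact constant when one unknown noise law is shared by all points, and to extend the lower bounds to failure probabilities that are exponentially small in $m$.
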